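# Learning efficiency of linear neural networks whose depth grows with the sample size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning coefficient, Singular learning theory, Multiple-layered neural networks with linear units, Products of random matrices

## Abstract

Aoyagi determined the learning coefficients of multiple-layered linear networks and showed that they decrease to a finite limit as the depth $L$ increases. There the sample size $n$ tends to infinity before $L$ does. In this paper, we let both grow together and determine how far depth can reduce the Bayes generalization error. We consider a fixed hidden width which is at least the input and output dimensions, bounded whitened inputs, a fixed true matrix, and a Gaussian prior whose variance is at most the reciprocal of the width. For every sequence $L\to\infty$ such that $\limsup L/n$ is below an explicit critical value, we obtain the exact coefficient of $1/n$ in the expected generalization error. The coefficient equals Aoyagi's limit when $L=o(\log n)$. If the true matrix is rank deficient, it descends a second time when $L$ is of order $\log n$, and it stops at half the dimension of the manifold of matrices of the true rank. When $\liminf L/n$ exceeds the critical value, the error does not tend to zero.

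## 1. Introduction

A learning model is singular if its Fisher information matrix degenerates. The generalization error of such a model is governed by the singularities of its parametrization, and can be far smaller than the number of parameters suggests (Watanabe, 2009).

For example, consider the linear network with $N$ input units, $M$ output units and $L-1$ hidden layers of $H$ units,
$$Y=WX+(\text{noise}),\qquad W=A^{(L)}\cdots A^{(1)},$$
with standard Gaussian noise. Suppose that $n$ independent samples are generated by a matrix $W^*$ of rank $r$. Let $q$ be their density and $pr_n$ the Bayes predictive density. The generalization error is
$$K_n=\int q(X,Y)\log\frac{q(X,Y)}{pr_n(X,Y)}\,dXdY.$$
For a fixed model, Watanabe's theory gives $E[K_n]=\lambda/n+o(1/n)$, where $\lambda$ is the learning coefficient. Its order $\theta$ enters the free energy through $\lambda\log n-(\theta-1)\log\log n$.

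Aoyagi and Watanabe (2005) obtained $\lambda$ and $\theta$ for $L=2$, and Aoyagi (2024) obtained them for every $L$. If $M=N=H$ and $L>H-r$, her result is
$$\lambda=\frac{r(2H-r)}2+\frac{(H-r)(H-r+1)}4,\qquad \theta=(H-r)(L-H+r)+1 .$$
Thus the gain from depth appears to end after $H-r$ layers. However, $\theta$ continues to grow, and the expansions are not asserted uniformly in $L$. They do not tell us whether this $\lambda$ is the best that a deep network can achieve, or whether a network can be too deep.

Subsequent studies refined the theory at fixed depth. Lehalleur and Rimányi (2024) identified $2\lambda$ with the codimension of the set of true parameters. Tian (2026) obtained small-ball asymptotics of Gaussian matrix products at $W^*=O$, with the leading constants in many cases. Hanin and Zlokapa (2023) allowed the depth to grow, for one output unit and noiseless interpolation, in limits where the width also grows. For long products of fixed size, the Lyapunov exponents (Newman, 1986), deviation bounds (Hanin & Paouris, 2021) and a large deviation principle (Sert, 2019) are known. These results do not determine $E[K_n]$, which depends on ratios of prior probabilities at distance $n^{-1/2}$ from $W^*$.

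We compute $E[K_n]$ at fixed width when $L$ and $n$ both tend to infinity, under assumptions (A1)–(A3) below. To our knowledge, this has not been done before. The result shows exactly when Aoyagi's limit can be improved, gives a lower bound for the improvement, and shows that logarithmic depth attains the bound.

Section 2 collects the probabilistic tools. The results are stated in Section 3 and proved in Section 4. Section 5 contains the conclusions.

## 2. Chi distributions and triangular coordinates

We write $|A|$ for the Frobenius norm, $A\cdot B$ for the corresponding inner product, and $z_+=\max\{z,0\}$. The letters $c,C$ denote positive constants independent of $n$ and $L$, which may change from line to line. Fix $\sigma>0$.

**Definition 1.** For $x>0$, let
$$\Lambda(x)=\frac x2\log(2\sigma^2)+\log\Gamma\Big(\frac x2\Big),\qquad \gamma(x)=\Lambda'(x)=\frac12\log(2\sigma^2)+\frac12\psi\Big(\frac x2\Big),$$
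where $\psi$ is the digamma function. The function $\gamma$ is an increasing bijection from $(0,\infty)$ to $\mathbf R$. Let $\rho$ be its zero.

If $\chi_x$ is a chi variable with $x$ degrees of freedom, then $\log(\sigma\chi_x)$ has density
$$p_x(z)=2\exp\Big(xz-\frac{e^{2z}}{2\sigma^2}-\Lambda(x)\Big),$$
mean $\gamma(x)$ and variance $\gamma'(x)$. It is stochastically increasing in $x$. As $x\to0$, we have $\gamma(x)\sim-1/x$, $\gamma'(x)\sim1/x^2$ and
$$p_x(z)\le Cxe^{-z_+}\quad(z\in\mathbf R),\qquad p_x(z)\ge cxe^{xz}\quad(z\le0).\tag{1}$$

Let $r\le M,N\le H$, and put $\nu_i=H-i+1$. We divide matrices into four blocks after the first $r$ rows and columns, and denote the blocks by superscripts. Empty blocks are allowed.

**Lemma 1** (Bartlett coordinates). *Let all entries of $A^{(1)},\dots,A^{(L)}$ be independent $N(0,\sigma^2)$ variables. Then*
$$W=QT,\qquad T=R_LR_{L-1}\cdots R_1,$$
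*where $Q$ and all entries of all $R_s$ are independent, and the following hold.*

1. *$Q$ is uniformly distributed on the orthogonal group $O(M)$.*
2. *For $s<L$, $R_s$ is an upper triangular $N\times N$ matrix with $(R_s)_{ii}\sim\sigma\chi_{\nu_i}$.*
3. *$R_L$ is an $M\times N$ matrix whose first $r$ columns vanish below the diagonal, with $(R_L)_{ii}\sim\sigma\chi_{M-i+1}$ for $i\le r$.*
4. *All remaining entries are $N(0,\sigma^2)$.*

*Moreover, $|R_1|=|A^{(1)}|$, and $\tilde A=QR_L$ has independent $N(0,\sigma^2)$ entries.*

**Proof.** Put $Q_0=I_N$, and take the QR decompositions $A^{(s)}Q_{s-1}=Q_sR_s$ for $s<L$. Given the earlier layers, $A^{(s)}Q_{s-1}$ has independent $N(0,\sigma^2)$ entries, so Bartlett's decomposition (Muirhead, 1982, Section 3.2) applies. For $\tilde A=A^{(L)}Q_{L-1}$, orthonormalize the first $r$ columns and complete them uniformly at random to obtain $Q$. □

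These coordinates are classical for Lyapunov exponents. Tian (2026) also used them for a small-ball lower bound at fixed depth.

**Lemma 2** (Šidák, 1967). *If $V_1,\dots,V_k$ are centered and jointly Gaussian, then*
$$P(|V_j|\le a_j\text{ for all }j)\ge\prod_jP(|V_j|\le a_j).$$

## 3. Linear networks of growing depth

We make the following assumptions. Only $L=L_n$ varies with $n$.

* **(A1)** All hidden layers have $H$ units, and $1\le M,N\le H$.
* **(A2)** Under the prior, all weights are independent $N(0,\sigma^2)$ variables, with $0<\sigma^2\le1/H$.
* **(A3)** The input $X$ is bounded and $E[XX^{t}]=I_N$. The output is $Y=W^*X+\zeta$, where $\zeta\sim N(0,I_M)$ is independent of $X$. The matrix $W^*$ has rank $r$ and nonzero singular values $\mu_1\ge\dots\ge\mu_r$.

Assumption (A2) includes the usual variance-preserving choice $\sigma^2=1/H$. By Jensen's inequality it implies $\gamma(H)<0$, that is, $\rho>H$.

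**Definition 2.** Let $m=M-r$ and $d=r(M+N-r)$. For $x\ge0$, define
$$\lambda(x)=\frac d2+\frac12\sum_{i=r+1}^N\min\{m,\ (\nu_i-x)_+\}.$$
Let $x^{(n)}>0$ be the solution of
$$\log(2\sigma^2)+\psi\Big(\frac{x^{(n)}}2\Big)=-\frac{\log n}{L}.$$
Also let $J_i=\Lambda(\nu_i)-\Lambda(\rho)$, so that $0<J_1<J_2<\cdots$, and put
$$\alpha_c=\frac{\mu_r^2}{2J_r}\quad(r\ge1),\qquad \alpha_c=\infty\quad(r=0).$$

**Theorem 1.** *Assume (A1)–(A3). If $L\to\infty$ and $\limsup L/n<\alpha_c$, then*
$$E[K_n]=\frac{\lambda(x^{(n)})}{n}+o\Big(\frac1n\Big).$$

**Theorem 2.** *Assume (A1)–(A3) and $r\ge1$.*

1. *If $\liminf L/n>\alpha_c$, then $\liminf E[K_n]>0$.*
2. *Suppose that $L/n\to\alpha\in(0,\infty)$, that $\mu_1,\dots,\mu_r$ are distinct, and that $\mu_i^2\ne2\alpha J_i$ for all $i\le r$. Then*
$$E[K_n]\to\frac12\sum_{i:\ \mu_i^2<2\alpha J_i}\mu_i^2 .$$

**Remark 1.** The value $\lambda(0)$ is Aoyagi's learning coefficient for every fixed $L>N$. Her formula is symmetric in $M$ and $N$. By Section 4 of Aoyagi (2024), $2\lambda-d$ is therefore the minimum of
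$$\sum_{s=1}^{L-1}(t_{s-1}-t_s)(H-r-t_s)+t_{L-1}m$$
over integers $N-r=t_0\ge t_1\ge\dots\ge t_{L-1}\ge0$. The $s$-th term is at least $\sum_{t_s<j\le t_{s-1}}\nu_{r+j}$, with equality if $t_{s-1}-t_s\le1$. Hence the minimum is $\sum_{i=r+1}^N\min\{m,\nu_i\}$.

The function $\lambda(x)$ is continuous and nonincreasing. By finding where it equals $\lambda(0)$ and where it equals $d/2$, we obtain the following.

**Corollary 1.** *In Theorem 1, suppose that $r<\min\{M,N\}$.*

1. *We have $nE[K_n]\to\lambda(0)$ if and only if $\limsup x^{(n)}\le(H+r+1-M-N)_+$. When $M+N>H+r$, this condition is $L=o(\log n)$.*
2. *We have $\liminf nE[K_n]\ge d/2$. Moreover, $nE[K_n]\to d/2$ if and only if*
$$\liminf\frac L{\log n}\ge\frac{1}{2|\gamma(H-r)|}.$$

The number $d$ is the dimension of the manifold of $M\times N$ matrices of rank $r$. Thus $d/2$ is the coefficient of the regular model in which the true rank is known.

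**Example 1.** If $M=N=H$, then
$$\lambda(x)=\frac{r(2H-r)}2+\frac12\sum_{j=1}^{H-r}(j-x)_+ .$$
As a function of $\tau=L/\log n$, the coefficient has a corner at each $\tau=1/(2|\gamma(j)|)$, $1\le j\le H-r$. For small $\tau$ it is $\lambda(0)-(H-r)\tau+o(\tau)$. This agrees with $\lambda-(\theta-1)/\log n$, the formal derivative of the fixed-depth free energy with respect to $\log n$.

**Example 2.** Take $M=N=H=100$ and $r=0$, as in Fig. 1 of Aoyagi (2024), and let $\sigma^2=1/100$. We obtain the following limits, where the first row is rounded.

| $\lim L/\log n$ | 0 | 0.170 | 1.40 | 8.58 | 99.7 |
|---|---|---|---|---|---|
| $\lim x^{(n)}$ | 0 | 1 | 50 | 90 | 100 |
| $\lim nE[K_n]$ | 2525 | 2475 | 637.5 | 27.5 | 0 |

## 4. Proof of main theorems

We first show that, when $W$ is conditioned to be near $W^*$, the law of the middle layers is at most $e^{o(L)}$ times an explicit product measure. This determines averages over many layers. A rescaling symmetry then transfers such an average to the last layer. Finally, integration by parts in the first and last layers gives the coefficient.

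By rotating $X$ and $Y$, we may assume that the only nonzero block of $W^*$ is $W^{*11}=\mu=\mathrm{diag}(\mu_1,\dots,\mu_r)$. Let $\mathbf P$ and $\mathbf E$ refer to the prior. Put
$$\varepsilon=n^{-1/2},\quad Z=\frac{W-W^*}{\varepsilon},\quad \pi_n=\mathbf P(|Z|\le1),\quad L'=L-1,\quad \ell=\lceil L^{2/3}\rceil .$$
Write $x=x^{(n)}$, so that $\log\varepsilon=L\gamma(x)$ and $x<\rho$. We always take $n$ and $L$ large. The $R_s$ with $H<s<L-H$ are called *middle layers*, and the others *outer layers*.

### 4.1. The prior near the true matrix

Define the random walks
$$S_i(s)=\sum_{s'\le s}\log(R_{s'})_{ii}\quad(0\le s\le L'),\qquad y_i=S_i(L').$$
Put $h_i=e^{y_i}/\varepsilon$ and $h_i^+=\max\{1,h_i\}$. Let
$$x_i=\begin{cases}\rho,&i\le r,\\ \max\{\nu_i-m,\ \min\{\nu_i,x\}\},&r<i\le N,\end{cases}\qquad u_i=\nu_i-x_i,\qquad D=\sum_{i>r}u_i .$$
The sequence $x_i$ is nonincreasing. We have $u_i<0$ for $i\le r$, $0\le u_i\le m$ for $i>r$, and $d+D=2\lambda(x)$.

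We use Cramér's change of measure. Let $\tilde{\mathbf P}$ be obtained from $\mathbf P$ by replacing the law of $(R_s)_{ii}$ by that of $\sigma\chi_{x_i}$, for all $i$ and all $s<L$. Then
$$\frac{d\mathbf P}{d\tilde{\mathbf P}}=\Omega\prod_ie^{u_iy_i},\qquad \Omega=\exp\Big(L'\sum_i\big(\Lambda(x_i)-\Lambda(\nu_i)\big)\Big).\tag{2}$$

It suffices to argue along subsequences, so we consider two cases.

**Case 1:** $x$ is bounded away from $0$. Put $\mathcal F=\emptyset$.

**Case 2:** $x\to0$. Put $i_0=H-m+1$, which exceeds $r$, and $\mathcal F=\{i: i_0\le i\le N\}$. Then $x_i=x$ for $i\in\mathcal F$.

In both cases, the $x_i$ with $i\notin\mathcal F$ stay in a compact subset of $(0,\infty)$. Let
$$\kappa=\mathrm{Card}(\mathcal F),\qquad \Xi=\Omega\,\varepsilon^{d+D}x^{\kappa(\kappa-1)} .$$

Let $Q'$ consist of the first $r$ columns of $Q$, and $Q'^*$ of those of $I_M$. The first $r$ columns of $W$ form $Q'T^{11}$, and the others have squared norm $|T^{12}|^2+|T^{22}|^2$. The QR decomposition is a diffeomorphism on matrices of full column rank. Hence
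$$|W-W^*|\asymp|Q'-Q'^*|+|T^{11}-\mu|+|T^{12}|+|T^{22}|\tag{3}$$
whenever either side is small. The matrix $Q'$ is uniform on a manifold of dimension $Mr-r(r+1)/2$. The first $r$ rows of $T$ have $Nr-r(r-1)/2$ free entries. The sum of these two numbers is $d$.

**Lemma 3.** *There is $\delta_0>0$ such that, for $1\le b\le\delta_0\sqrt n$ and every function $\varphi\ge0$ of the middle layers,*
$$\mathbf E[\varphi;\ |Z|\le b]\le Cb^C\,\Xi\,\tilde{\mathbf E}[\varphi].$$

**Proof.** Use (2) and condition on the middle layers. For $i\le r$ we have $T_{ii}=(R_L)_{ii}e^{y_i}$, and $T_{ii}\asymp1$ on the event by (3). Hence $e^{u_iy_i}\le C(R_L)_{ii}^{|u_i|}$, and this bound is integrable.

First integrate over $Q$ and the first $r$ rows of $R_1$, which do not affect $R_L$, $T^{22}$ or the $y_i$ with $i>r$. Write $T=T'R_1$ and $a=(R_1)_{ii}$, where $i\le r$. Then
$$T_{ij}=T'_{ii}(R_1)_{ij}+\sum_{l>i}T'_{il}(R_1)_{lj}.$$
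The condition on $T_{ii}$ confines $\log a$ to an interval of length $Cb\varepsilon$, and implies $1/T'_{ii}\le Ca$. Given $a$ and the lower rows, the conditions on $T_{ij}$ for $j>i$ have probability at most $(Cab\varepsilon)^{N-i}$. The function $e^{(N-i)z}p_\rho(z)$ is bounded, so row $i$ contributes at most $C(b\varepsilon)^{N-i+1}$. Together with $Q$, these rows contribute at most $C(b\varepsilon)^d$.

Next let $B=(R_{L'}\cdots R_1)^{22}$, with rows and columns indexed by $r+1,\dots,N$, and put
$$\Delta=\det(I+B^tB/\varepsilon^2)^{1/2}.$$
Given $B$, its singular value decomposition shows that $|T^{22}|=|R_L^{22}B|\le b\varepsilon$ has probability at most $Cb^C\Delta^{-m}$. It remains to prove
$$\tilde{\mathbf E}[\Theta\mid\text{middle layers}]\le Cx^{\kappa(\kappa-1)},\qquad \Theta=\Delta^{-m}\prod_{i>r}h_i^{u_i}.\tag{4}$$
By the Cauchy–Binet formula, $\Delta^2$ is the sum of the squares of all minors of $B/\varepsilon$, including the empty one. Thus $\Delta\ge\prod_{i>r}h_i^+$ and $\Theta\le1$. This proves (4) if $\kappa\le1$.

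Let $\kappa\ge2$, and put $\Delta'=\Delta/\prod_{r<i\le i_0}h_i^+$, so that $\Delta'\ge\prod_{i>i_0}h_i^+$. We have $u_i\ge1/2$ on $\mathcal F$ and $u_i\le m-1$ for $i>i_0$. Therefore
$$\Theta\le\Delta'^{-1}\prod_{i\in\mathcal F}\min\{1,h_i\}^{1/2}.\tag{5}$$
For $i,i+1\in\mathcal F$, consider the minor with rows $\mathcal J\cup\{i\}$ and columns $\mathcal J\cup\{i+1\}$, where $\mathcal J=\{l:r<l<i,\ h_l>1\}$. It is triangular, and gives
$$\Delta'\ge\frac{|B_{i,i+1}|}{\varepsilon h_i^+}=\min\{1,h_i\}\frac{|B_{i,i+1}|}{B_{ii}}.$$
Since $\Delta'\ge1$, (5) implies $\Theta\le|B_{i,i+1}/B_{ii}|^{-1/2}$. Here
$$\frac{B_{i,i+1}}{B_{ii}}=\sum_{s\le L'}(R_s)_{i,i+1}e^{v_i(s)},\qquad v_i(s)=S_{i+1}(s-1)-S_i(s).$$
Let $\bar\Theta$ be the average of $\Theta$ over the off-diagonal entries of the outer layers. By integrating over one Gaussian entry, we obtain $\bar\Theta\le Ce^{-v_i(s)/2}$ for every outer $s\le L'$. Together with (5), this gives $\bar\Theta\le Ce^{-U/2}$, where $U$ is the maximum of
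$$0,\qquad\text{these }v_i(s),\qquad-\log h_i\ \ (i\in\mathcal F),\qquad\log h_i\ \ (i>i_0).$$
By chaining the inequalities $v_i(s)\le U$, we have for $i\in\mathcal F$
$$S_i(a)\ge S_{i+a}(0)-aU=-aU\qquad(1\le a\le N-i),$$
$$S_i(L'-a)\le y_{i-a}+aU\le y_i+(a+2)U\qquad(1\le a<i-i_0).$$

Take as coordinates these $S_i(a)$, these $y_i-S_i(L'-a)$, and $\log h_i$ for $i>i_0$. There are $\kappa-1$ coordinates for each $i\in\mathcal F$. They replace the first $N-i$ steps of $S_i$ and, if $i>i_0$, its last $i-i_0-1$ steps and its step number $N-i+1$. All these steps belong to outer layers. With the other steps fixed, the change of variables is affine with determinant $\pm1$.

Let $U'$ be the largest positive part of the replaced steps. By (1), their joint density is at most $Cx^{\kappa(\kappa-1)}e^{-U'}$. Every coordinate has absolute value at most $C(U+U')$. Hence the integral of $e^{-U/2-U'}$ over the coordinates is bounded, and (4) follows. □

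**Lemma 4.** *We have $\pi_n\ge\Xi\,L^{-C\ell}$.*

**Proof.** We first construct an event for the walks, of $\tilde{\mathbf P}$-probability at least $x^{\kappa(\kappa-1)}L^{-C\ell}$, on which

* (a) $S_j(s-1)\le S_i(s)+C\ell$ for all $i<j$ and $1\le s\le L'$;
* (b) $|y_i|\le1$ for $i\le r$, and $y_i\le\ell$ for all $i$;
* (c) $h_i^{u_i}(h_i^+)^{-m}\ge e^{-C\ell}$ for $i>r$.

*Walks with $i\notin\mathcal F$.* For $i>r$, require $|S_i(s)-s\gamma(x_i)|\le\ell$ for all $s$. By Kolmogorov's inequality this has probability at least $1/2$. For $i\le r$, require $|S_i(s)|\le\ell$ up to time $L'-\ell$. After that, require $S_i$ to stay within distance $1$ of the line segment which leads from $S_i(L'-\ell)$ to $0$ at time $L'$. This has probability at least $e^{-C\ell}$.

Condition (b) holds for these walks, and (a) holds among them because $\gamma(x_i)$ is nonincreasing in $i$. For $i>r$ we have
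$$\log h_i=L(\gamma(x_i)-\gamma(x))+O(\ell).$$
Since $u_i=0$ if $x_i<x$, and $u_i=m$ if $x_i>x$, condition (c) holds as well.

*Walks with $i\in\mathcal F$.* Let $\beta=-\gamma(x)\sim1/x$, so that $\log\varepsilon=-\beta L$, and let
$$\omega_i(s)=-\beta\{i\ell+(s-(H+1)\ell)_+\},\qquad L_i=L'-(i-i_0).$$
We have $\omega_i(s)\ge\log\varepsilon+\beta\ell$ for $s\le L'$, and $\omega_i(L_i)\le\log\varepsilon+C\beta\ell$. Impose the following conditions in order. The conditional probabilities are bounded by (1) and Kolmogorov's inequality.

| Condition | Lower bound |
|---|---|
| The first $N-i$ steps lie in $[-1,0]$. | $(cx)^{N-i}$ |
| The next step ends in $[-\beta i\ell-\beta,\,-\beta i\ell]$. | $e^{-C\ell}$ |
| The following steps, up to time $(H+1)\ell$, lie in $[-\beta/L,0]$. | $L^{-C\ell}$ |
| From then to time $L_i$, the centered partial sums lie in $[-\beta\ell/8,\beta\ell/8]$. | $1/2$ |
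| If $i>i_0$, the next step ends in $[\log\varepsilon-1,\log\varepsilon]$, and the remaining steps lie in $[-1,0]$. | $(cx)^{i-i_0}e^{-C\ell}$ |

The product is at least $x^{\kappa-1}L^{-C\ell}$. On this event $S_i\le0$, and
$$\begin{aligned}&S_i(s)\ge-H&&(s\le N-i),\\&|S_i(s)-\omega_i(s)|\le\beta\ell/4&&(N-i<s\le L_i),\\&\log\varepsilon-H\le S_i(s)\le\log\varepsilon&&(s>L_i).\end{aligned}$$

We check (a) for $i<j$ in $\mathcal F$. In the first range of $s$, it follows from $S_j\le0$. In the third, it follows from $s-1>L_j$. In the second, we have $s-1>N-j$, and hence
$$S_j(s-1)\le\max\{\omega_j(s-1)+\beta\ell/4,\ \log\varepsilon\}\le\omega_i(s)-\beta\ell/4\le S_i(s).$$
For $i\notin\mathcal F$ and $j\in\mathcal F$, we have $S_i(s)\ge-Cs-2\ell$, whereas $S_j\le0$ and $S_j(s)\le-\beta s/2$ for $s\ge2(H+1)\ell$. Since $\beta\to\infty$, (a) holds again.

Condition (b) is clear, and so is (c) for $i>i_0$. For $i=i_0$ we have $u_i-m=-x$ and $0\le\log h_i\le C\beta\ell$, which gives (c).

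*The remaining variables.* Fix walks satisfying (a)–(c). Suppose that the off-diagonal entries in rows $l,\dots,N$ of $R_1,\dots,R_{L'}$ are at most $L$ in absolute value. The number $e^{-S_l(s)}(R_s\cdots R_1)_{lj}$ is a sum of at most $CL^H$ products, each of at most $H$ factors
$$(R_{s'})_{ii'}\,e^{S_{i'}(s'-1)-S_i(s')},\qquad l\le i<i'.$$
Thus (a) gives
$$|(R_s\cdots R_1)_{lj}|\le e^{S_l(s)+C\ell}\qquad(s\le L').\tag{6}$$
The supposition holds for all rows $l>r$ with probability at least $1/2$. By (6), we can then make $|T^{22}|\le c\varepsilon$ by restricting each column of $R_L^{22}$ to a ball. This has probability at least $e^{-C\ell}\prod_{i>r}(h_i^+)^{-m}$.

By (b), each condition $|T_{ii}-\mu_i|\le c\varepsilon$ for $i\le r$ is a condition on $(R_L)_{ii}$ of probability at least $c\varepsilon$.

Now treat the rows $i=r,r-1,\dots,1$ in this order. For $j>i$,
$$T_{ij}=\sum_{s=1}^L\sum_{l>i}\Big(\prod_{s'>s}(R_{s'})_{ii}\Big)(R_s)_{il}\,(R_{s-1}\cdots R_1)_{lj}.$$
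Given the diagonals and the lower rows, this is a linear form in the Gaussian entries $(R_s)_{il}$. Its coefficients are at most $e^{C\ell}$ in absolute value, by (a), (b) and (6). By Lemma 2, with probability at least $\varepsilon^{N-i}e^{-C\ell}$ we have both $|T_{ij}|\le c\varepsilon$ for all $j>i$, and $|(R_s)_{il}|\le L$ for all $s$ and $l>i$. The latter bound allows us to continue to the next row.

Finally, require $|Q'-Q'^*|\le c\varepsilon$. For small $c$, (3) gives $|Z|\le1$. Multiplying the probabilities and using (2), (b) and (c), we obtain the lemma. □

We record three consequences. Put $\Phi_q=J_1+\dots+J_q$, with $\Phi_0=0$, and $\eta=C\ell\log L=o(L)$. First, for $\varphi$ and $b$ as in Lemma 3,
$$\mathbf E[\varphi;\ |Z|\le b]\le b^Ce^{\eta}\pi_n\tilde{\mathbf E}[\varphi].\tag{7}$$
Second, $\Lambda$ decreases on $(0,\rho)$, so $\Omega\ge e^{-L\Phi_r}$. Since $x\ge c/\log n$,
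$$\log\pi_n\ge-L\Phi_r-\eta-C\log n.\tag{8}$$
Third, let $W^\circ$ be any matrix of rank $q$. Apply both lemmas to $W^\circ$ in place of $W^*$, with $n=L$. Then $x\to\rho>H$, so $\Omega=e^{-L'\Phi_q}$. For every sufficiently small fixed $a>0$, we obtain
$$\log\mathbf P(|W-W^\circ|\le a)=-L\Phi_q+o(L).\tag{9}$$

### 4.2. An Euler identity

Assume in this subsection that $L=O(n)$. Put $\delta=n^{-1/8}$. Since $\eta=o(n\delta^2)$, (7) gives, for every $t>0$,
$$\mathbf E\big[e^{-t|Z|^2};\ \delta/2\le|W-W^*|\le\delta_0\big]=o(\pi_n).\tag{10}$$
Let $\vartheta(W)\in[0,1]$ be smooth, equal to $1$ for $|W-W^*|\le\delta/2$ and to $0$ for $|W-W^*|\ge\delta$, with $|\nabla\vartheta|\le C/\delta$. Fix $t>0$ and an $M\times N$ matrix $\xi$, on which the constants in this subsection may depend. Define
$$f(W)=\vartheta(W)e^{\xi\cdot Z-t|Z|^2},\qquad\langle\,\cdot\,\rangle=\frac{\mathbf E[\,\cdot\,f]}{\mathbf E[f]}.$$
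We have $\mathbf E[f]\ge c\pi_n$. Summing (7) over the shells $b-1\le|Z|\le b$ gives
$$\langle\varphi\rangle\le Ce^\eta\,\tilde{\mathbf E}[\varphi]\tag{11}$$
for every function $\varphi\ge0$ of the middle layers.

For a matrix or a block $R$, put $[R]=(|R|^2-\mathbf E|R|^2)/\sigma^2$. Let
$$a_s=[R_s],\qquad e_s=[R_s^{22}],\qquad g_s=[R_s^{12}].$$

**Lemma 5.** *We have $\max_s\langle|R_s|^2\rangle\le C$ and $\langle e_L\rangle=-D+o(1)$.*

**Proof.** For a positive diagonal matrix $F$, the substitution $(R_{s+1},R_s)\mapsto(R_{s+1}F^{-1},FR_s)$ preserves $W$, and hence $\mathbf E[f]$. Take $F=zI_N$ and $F=\mathrm{diag}(I_r,zI_{N-r})$, and differentiate the transformed density at $z=1$. We obtain
$$\langle a_s\rangle=\langle a_{s+1}\rangle,\qquad\langle e_s\rangle=\langle e_{s+1}\rangle+\langle g_{s+1}\rangle\qquad(1\le s<L).\tag{12}$$

Let $\mathcal I=\{s:L/2<s<L-H\}$ and $\mathcal E=\sum_{s\in\mathcal I}(e_s+D)$. Under $\tilde{\mathbf P}$, the summands are independent centered chi-square variables with bounded degrees of freedom. For small $z>0$, Jensen's inequality and (11) give
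$$z\langle|\mathcal E|\rangle\le\log\langle e^{z|\mathcal E|}\rangle\le\eta+C+CLz^2.$$
Taking $z=\sqrt{\eta/L}$, we find that the average of $\langle e_s\rangle$ over $\mathcal I$ is $-D+o(1)$. In the same way, the average of $\langle a_s\rangle$ over $\mathcal I$ is bounded. With (12), this proves the first assertion.

For the second assertion, it remains by (12) to show
$$\Big\langle\sum_{s'>s}g_{s'}\Big\rangle\to0\quad\text{uniformly for }s\in\mathcal I.\tag{13}$$
This is trivial if $r=0$ or $r=N$. Otherwise, condition on $Q$ and on all blocks $R_s^{11}$ and $R_s^{22}$. Then $f$ depends on the Gaussian vector $G=(R_s^{12})_{s\le L}$ only through
$$T^{12}=\mathcal MG=\sum_s\mathcal M_sR_s^{12},\qquad \mathcal M_sA=R_L^{11}\cdots R_{s+1}^{11}\,A\,R_{s-1}^{22}\cdots R_1^{22}.$$
On the support of $f$, we have $\mathcal M_1^{-1}A=R_1^{11}(T^{11})^{-1}A$, so $|\mathcal M_1^{-1}|\le C|R_1|$.

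Let $\Pi=\mathcal M^t(\mathcal M\mathcal M^t)^{-1}\mathcal M$, and let $P_s$ be the projection onto the layers $s'>s$. The component $(I-\Pi)G$ is independent of $\Pi G$, and weighting by $f$ does not change its law. Thus the left side of (13) equals
$$\big\langle|P_s\Pi G|^2/\sigma^2-\mathrm{tr}(P_s\Pi)\big\rangle.$$
The vector $\Pi G$ is the shortest one which $\mathcal M$ maps to $T^{12}$. Hence $|\Pi G|\le|\mathcal M_1^{-1}T^{12}|\le C\delta|R_1|$, and the first term tends to zero. Since $\mathcal M\mathcal M^t\ge\mathcal M_1\mathcal M_1^t$, the second satisfies
$$0\le\mathrm{tr}(P_s\Pi)\le\min\Big\{r(N-r),\ C|R_1|^2\sum_{s'>L/2}|\mathcal M_{s'}|^2\Big\}.\tag{14}$$

Put $\gamma_0=-\gamma(H)>0$. Recall that $\gamma(x_i)=0$ for $i\le r$, and $x_i\le H$ for $i>r$. By Chernoff's bound and stochastic monotonicity, the following hold with $\tilde{\mathbf P}$-probability at least $1-e^{-cL}$.

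* All off-diagonal entries of the middle layers are at most $L$ in absolute value.
* Over any $k$ consecutive middle layers, the increment of $S_i$ is at most $\gamma_0L/(10H)$ for $i\le r$, and at most $-\gamma_0k+\gamma_0L/(10H)$ for $i>r$.

By (11), they also hold with weighted probability tending to one.

An entry of a product of consecutive triangular layers is a sum of at most $CL^H$ terms. Each term has fewer than $H$ off-diagonal factors and at most $H$ runs of diagonal factors. On the above event, a product of $k$ consecutive middle layers therefore has $11$ block of norm at most $e^{\gamma_0L/8}$, and $22$ block of norm at most $e^{-\gamma_0k+\gamma_0L/8}$. It follows that
$$|\mathcal M_{s'}|\le Ce^{-\gamma_0L/4}\prod_{s\text{ outer}}(1+|R_s|)\qquad(s'>L/2).$$
There are $2H+1$ outer layers, and their norms are bounded in weighted probability by the first assertion. Thus the right side of (14) is bounded and tends to zero in weighted probability. This proves (13). □

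**Lemma 6.** *We have $\langle|Z|^2\rangle\le C$ and*
$$\langle2t|Z|^2-\xi\cdot Z\rangle=2\lambda(x)+o(1).$$

**Proof.** Define
$$F_1(W)=\begin{pmatrix}W^{11}\mu^{-1}-I_r&O\\O&I_m\end{pmatrix},\qquad F_2(W)=\begin{pmatrix}O&\mu^{-1}W^{12}\\O&O\end{pmatrix},$$
of sizes $M\times M$ and $N\times N$. Then
$$V(W):=F_1W+WF_2=W-W^*+O(|W-W^*|^2).$$
The field $F_1W$ is induced by the field $F_1\tilde A$ in the Gaussian matrix $\tilde A$. The field $WF_2$ is induced by the field $A^{(1)}F_2$ in the Gaussian matrix $A^{(1)}$. On the support of $f$, their divergences are, respectively,
$$N\,\mathrm{tr}F_1+r\,\mathrm{tr}(W^{11}\mu^{-1})=Nm+r^2+O(\delta),$$
$$(N-r)\,\mathrm{tr}(\mu^{-1}W^{11})=r(N-r)+O(\delta).$$
Their sum is $m(N-r)+d+O(\delta)$.

By (3), $F_1=I_M-Q'Q'^t+O(\delta)$. Hence
$$F_1\tilde A\cdot\tilde A=|R_L^{22}|^2+O(\delta)|R_L|^2,\qquad A^{(1)}F_2\cdot A^{(1)}=O(\delta)|R_1|^2.$$
We have $\mathbf E|R_L^{22}|^2=\sigma^2m(N-r)$. Gaussian integration by parts for each of the two fields, followed by Lemma 5, gives
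$$\frac{\mathbf E[\nabla f\cdot V]}{\mathbf E[f]}=\langle e_L\rangle-d+O(\delta)=-(d+D)+o(1).$$
On the left side, the term containing $\nabla\vartheta$ is $o(1)$ by (10). The rest is
$$\langle\xi\cdot Z-2t|Z|^2\rangle+O(\delta)\langle1+|Z|^2\rangle .$$
Since $D$ is bounded, we first obtain $\langle|Z|^2\rangle\le C$, and then the identity. □

### 4.3. The generalization error

Let $\zeta_1,\dots,\zeta_n$ be the noise vectors of the samples, and put
$$\Sigma_n=\frac1n\sum_iX_iX_i^t,\qquad\xi_n=\frac1{\sqrt n}\sum_i\zeta_iX_i^t.$$
Let $\langle\,\cdot\,\rangle_{\xi,\Sigma}$ denote the normalized expectation under the prior weighted by $\exp(\xi\cdot Z-\frac12\mathrm{tr}\,Z\Sigma Z^t)$, and let $\bar Z(\xi,\Sigma)=\langle Z\rangle_{\xi,\Sigma}$. The posterior expectation is $\langle\,\cdot\,\rangle_{\xi_n,\Sigma_n}$.

The likelihood ratio is at most $\exp(\frac12\sum_i|\zeta_i|^2)$. By restricting the predictive mixture to $|Z|\le1$, we obtain
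$$K_n\le-\log\pi_n+|\xi_n|+\frac12\sum_i|\zeta_i|^2+C.$$
Hence, by (8),
$$E[K_n^2]\le Cn^2\qquad\text{if }L=O(n).\tag{15}$$
In that case, sets of samples of probability $O(e^{-cn})$ may be ignored.

**Proof of Theorem 1.** We may assume $L/n\to\alpha<\alpha_c$. Choose $t_0\in(0,1/2)$, with $t_0\mu_r^2>\alpha J_r$ if $r\ge1$.

A matrix of rank $q<r$ has squared distance at least $(r-q)\mu_r^2$ from $W^*$, while $\Phi_r-\Phi_q\le(r-q)J_r$. Therefore
$$\inf_{|W-W^*|\ge\delta_0}\big\{t_0|W-W^*|^2+\alpha\Phi_{\mathrm{rank}\,W}\big\}>\alpha\Phi_r .$$
Cover a large bounded part of this region by finitely many small balls to which (9) applies. Outside that part, $e^{-t_0|Z|^2}$ is itself $o(\pi_n)$. With (8) and (10), we obtain
$$\mathbf E[(1-\vartheta)e^{-t_0|Z|^2}]=o(\pi_n).\tag{16}$$
By Lemma 6 with $(\xi,t)=(O,t_0)$, Markov's inequality and (16), there is a constant $b_0\ge1$ such that
$$\mathbf E[e^{-t_0|Z|^2}]\le3\,\mathbf P(|Z|\le b_0).$$
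Fix $0<c_0<1-2t_0$. For symmetric $\Sigma$ with $|\Sigma-I|\le c_0$ and all $\xi$, it follows that $\langle e^{c|Z|^2}\rangle_{\xi,\Sigma}\le Ce^{C|\xi|^2}$. Hence, for each $k$,
$$\langle|Z|^k\rangle_{\xi,\Sigma}\le C_k(1+|\xi|^k).\tag{17}$$
The first derivatives of $\bar Z$ are covariances. Thus $\bar Z$ and its first derivatives are bounded by $C(1+|\xi|^3)$ in this range.

Apply Lemma 6 with $t=1/2$, and remove the cutoff by (16). For each fixed $\xi$,
$$\langle|Z|^2-\xi\cdot Z\rangle_{\xi,I}=2\lambda(x)+o(1).$$
Let $\xi_0$ be a standard Gaussian matrix. Integration by parts in $\xi_0$ and dominated convergence, justified by (17), give
$$E|\bar Z(\xi_0,I)|^2=E\langle|Z|^2-\xi_0\cdot Z\rangle_{\xi_0,I}=2\lambda(x)+o(1).\tag{18}$$

By Hoeffding's inequality and (15), we may restrict to samples with $|\Sigma_n-I|\le c_0/2$. We use the Gaussian interpolation formula for relative entropy (cf. Verdú, 2010). For a new pair $(X,\zeta)$, put
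$$k(t)=-E_{X,\zeta}\log\Big\langle\exp\Big(t\varepsilon\,\zeta\cdot ZX-\frac{t^2\varepsilon^2}2|ZX|^2\Big)\Big\rangle_{\xi_n,\Sigma_n}.$$
Then $k(0)=0$ and $k(1)=K_n$. Differentiating in $t$ and integrating by parts in $\zeta$, we obtain
$$nK_n=\int_0^1t\,E_{X,\zeta}\big|\bar Z(\xi_n+t\varepsilon\zeta X^t,\ \Sigma_n+t^2\varepsilon^2XX^t)\,X\big|^2dt .$$
Given the inputs, $\xi_n$ has the law of $\xi_0\Sigma_n^{1/2}$, and $\Sigma_n\to I$. By the bounds on $\bar Z$ and its derivatives, replacing the argument of $\bar Z$ by $(\xi_0,I)$ changes the expectation by $o(1)$. Since $E[XX^t]=I$, (18) gives $nE[K_n]=\lambda(x)+o(1)$. □

**Proof of Theorem 2.** Uniformly in $W$, the log likelihood ratio is
$$-\frac n2|W-W^*|^2+o_p(n)(1+|W|^2).\tag{19}$$

(1) Let $W^\circ$ be obtained from $W^*$ by replacing $\mu_r$ by $0$. Take a small $a>0$. By (9) and (19), the ratio of the posterior masses of the balls of radius $a$ around $W^*$ and $W^\circ$ is at most
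$$\exp\Big(-LJ_r+\frac n2(\mu_r+a)^2+o(L)+o_p(n)\Big).$$
This tends to zero in probability, so the posterior mass of the first ball does too.

Under the model with matrix $W$, the bounded function $\exp(-|Y-W^*X|^2/2)$ has mean
$$2^{-M/2}E_X\exp(-|(W-W^*)X|^2/4).$$
This is at most $2^{-M/2}(1-c)$ for $|W-W^*|\ge a$, by compactness of the sphere and monotonicity along rays. Thus, with probability tending to one, the total variation distance between $q$ and $pr_n$ is bounded below. Pinsker's inequality proves (1).

(2) The function $\frac12|W-W^*|^2+\alpha\Phi_{\mathrm{rank}\,W}$ is lower semicontinuous and coercive. The numbers $\mu_i^2-2\alpha J_i$ are nonzero and decreasing in $i$. By the Eckart–Young theorem, the function has a unique minimizer $W^\circ$, which retains exactly those $\mu_i$ with $\mu_i^2>2\alpha J_i$.

By (9), (19) and the covering argument above, the posterior mean of $|W-W^\circ|^2$ tends to zero in probability. Hence
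$$K_n\to\frac12|W^\circ-W^*|^2\quad\text{in probability},$$
where the upper bound follows from convexity of relative entropy, and the lower bound from its lower semicontinuity under weak convergence.

The event $\{|\Sigma_n-I|\le1/2,\ |\xi_n|\le\sqrt n\}$ has probability $1-O(e^{-cn})$. On it, the likelihood ratio is at most $\exp(n|W-W^*|-n|W-W^*|^2/4)$, and its prior mean is at least $e^{-Cn}$ by (8). Thus the posterior mean of $|W-W^*|^2$ is bounded on this event, and so is $K_n$. With (15), this gives the convergence of $E[K_n]$. □

## 5. Conclusions

Under (A1)–(A3), we have obtained the leading term of the Bayes generalization error of a linear network whose depth grows with the sample size. For equal widths and $0<r<H$, the dependence on the depth is as follows.

| Depth | $E[K_n]$ |
|---|---|
| $L\to\infty$, $L=o(\log n)$ | asymptotic to Aoyagi's value $\lambda(0)/n$ |
| $L\sim\tau\log n$, $0<\tau<\infty$ | asymptotic to $\lambda(x)/n$, where $\gamma(x)=-1/(2\tau)$ |
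| $\liminf L/\log n\ge-1/(2\gamma(H-r))$ and $\limsup L/n<\alpha_c$ | asymptotic to $r(2H-r)/(2n)$ |
| $\liminf L/n>\alpha_c$ | bounded away from zero |

The term $(H-r)(H-r+1)/4$, which no fixed depth can remove, disappears at logarithmic depth. The growth of the order $\theta$ found by Aoyagi (2024) corresponds to the initial slope of this second descent. Further layers do not improve the leading term. By (9), they make the prior mass near $W^*$ exponentially small, and this eventually prevents learning.

We have not treated the critical ratio $L/n\to\alpha_c$, unequal hidden widths, hidden layers narrower than the input or output, variances above $1/H$, or non-Gaussian priors. The limits are taken for a fixed true matrix and fixed widths, and we do not claim uniformity in either.
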